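\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTSP}{\textbf{LTSP}\xspace}
\newcommand{\SSS}{\texttt{SSS}\xspace}
\newcommand{\GS}{\texttt{GS}\xspace}
\newcommand{\FGS}{\texttt{FGS}\xspace}
\newcommand{\NFGS}{\texttt{NFGS}\xspace}
\newcommand{\IS}{\texttt{IS}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ATOM}{\mathrm{ATOM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\title{A Tight Lower Bound for the Linear Tape Scheduling Problem\\ on Random Tapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Linear Tape Scheduling Problem (\LTSP), a head that reads in one direction must serve a batch of requests on a single-track tape with minimum total response time. Cardonha and Villa Real proved that their Filtered Greedy Strategy (\FGS) is a 3-approximation, and observed that more elaborate heuristics hardly improve on it when the tape is random. We determine how much an arbitrary schedule can gain on such tapes. Suppose that the $n$ files are independent and identically distributed, with finite mean size and finite positive mean number of requests. We prove that the normalized optimal cost converges in probability to an explicit constant, and that detours reading one file each suffice to attain it. If the distribution has finite support and some requested file type has sufficiently few requests per unit of length (under half the average suffices), the expected ratio of \FGS to the optimum is $1+O(1/n)$. This order is exact for a class of distributions that includes a model of the original synthetic benchmark. For all other finitely supported distributions, the asymptotic ratio is at most $3/2$. We construct distributions for which it comes arbitrarily close to $3/2$ with a probability that does not vanish as $n$ grows. Running the filter in the opposite direction is asymptotically optimal for every finitely supported distribution.
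\end{abstract}

\section{Introduction}

A tape drive can read a file only from left to right. When the head starts at the right end, the scheduler must therefore decide repeatedly whether to interrupt the rewinding. An interruption, called a \emph{mini-batch}, serves some requests early and delays all the others. The Linear Tape Scheduling Problem (\LTSP) asks for the mini-batches that minimize the sum of the response times.

\citet{CV18} designed fast algorithms for \LTSP. Their Greedy Strategy (\GS) creates an \emph{atomic} (single-file) mini-batch for each requested file, and their Filtered Greedy Strategy (\FGS) then deletes the unprofitable ones. Both are 3-approximations. On random tapes with up to 100,000 files, \FGS saved 19.6\% over \GS, while a further search for non-atomic mini-batches saved less than 0.0005\%. Exact algorithms have been found since, but they take quartic time in the number of requested files. These results leave open whether \FGS is nearly optimal on large random tapes, or whether long and nested mini-batches offer gains that the heuristics miss.

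In this article, we answer this question by a lower bound that applies to every schedule. We consider the offline problem without release times, on tapes whose files are independent and identically distributed. For every distribution with finite positive means, we find the exact limit of the normalized optimal cost and show that atomic mini-batches attain it (Theorem~\ref{thm:limit}).

For finitely supported distributions we obtain sharper results. Call the number of requests per unit of length of a file its \emph{density}. If some requested file type has a low enough density, no algorithm improves on \FGS by more than an expected fraction $O(1/n)$, where $n$ is the number of files. If, in addition, two distinct densities exceed the average, a fraction of this order can indeed be gained (Theorem~\ref{thm:gap}). Both conditions hold in a model of the synthetic benchmark of \citet{CV18}, for which our formula predicts a saving of about 19.7\% over \GS. Without the first condition, \FGS can fail to delete anything. Its asymptotic ratio is then at most $3/2$, and this constant is best possible. Inserting mini-batches into the empty schedule avoids the failure (Theorem~\ref{thm:stuck}).

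Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} defines the model. The proofs are in Section~\ref{sec:theory}. Section~\ref{sec:bench} compares the results with the published experiments, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\LTSP was introduced by \citet{CV16} and developed by \citet{CV18}. We use their test for the profitability of an atomic mini-batch, and their observation that a deletion cannot make another atomic mini-batch profitable \citep[Lemma~1]{CV18}. They also solved the case of equal sizes and at most one request per file. There, all requested files have the same density and \GS is optimal. Our results concern mixtures of densities.

\citet{HSS22} gave an exact dynamic program with running time $O(n^3N)$ for $n$ requested files and $N$ requests, and asked how much is gained by nesting mini-batches. Theorem~\ref{thm:limit} shows that the relative gain vanishes on random tapes. Independently, \citet{CCV21} obtained an $O(n^4)$ algorithm for at most one request per file, and a fully polynomial-time approximation scheme for general weights. They also studied Large-Files-Last, a 3-approximation closely related to \FGS, and found it often optimal in experiments. Their stochastic model fixes the tape and chooses a reading order before the requests are revealed. In our model, the scheduler sees the entire random instance. We are not aware of an earlier average-case guarantee for \FGS or limit theorem for \LTSP.

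Limit theorems for routing go back to \citet{BHH59}. For storage devices, the closest result is that of \citet{Bac02} on the tour length in batched disk scheduling, which has a different geometry and objective. The curve in Lemma~\ref{lem:curve} is a level curve of a support function, as in the solution of the isoperimetric problem in a normed plane by \citet{Bus47}. Our proofs do not rely on these three works.

\section{Problem description}\label{sec:problem}

We number the files $1,\dots,n$ \emph{from right to left}, in the order in which the head meets them. File $i$ has integer size $s_i\ge1$ and $w_i\ge0$ requests. The pair $(s_i,w_i)$ is its \emph{type}, and the file is \emph{requested} if $w_i>0$. For a set $I$ of files, $S(I)$ and $W(I)$ denote its total size and number of requests. For the whole tape, these totals are $m$ and $N$. The head starts at the right end and moves at unit speed. The response time of a request is the time at which the first left-to-right traversal of its file begins.

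A \emph{mini-batch} is an interval $[a,b]$ of files. To execute it, the head moves from the left end of $b$ to the right end of $a$ and returns. A \emph{schedule} is a family $\B$ of mini-batches, any two of which are disjoint or nested, that contains $[1,n]$. They are executed in increasing order of $b$, the shorter one first in case of a tie. The last one, $[1,n]$, is called \emph{Phase~2}. Some optimal trajectory of the head has this form \citep[Lemma~1]{HSS22}.

Let $t_{ij}$ be the number of rightward traversals of $j$ before $i$ is first read. The distance traveled rightward by that time is $R_i=\sum_jt_{ij}s_j$, so the response time for file $i$ is $\sum_{j\le i}s_j+2R_i$. The cost of a schedule is therefore
\begin{equation}\label{eq:cost}
v=\sum_{j\le i}s_jw_i+2X,\qquad X=\sum_iw_iR_i=\sum_{i<j}c_{ij},\qquad c_{ij}=w_is_jt_{ij}+w_js_it_{ji}.
\end{equation}

An \emph{atomic schedule} consists of Phase~2 and the mini-batches $[i,i]$ for $i$ in a set $A$. We identify it with $A$ and write $x_i$ for the indicator of $i\in A$. The minimum cost over all schedules is $\OPT$, and the minimum over atomic schedules is $\ATOM$. For an atomic schedule,
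\begin{equation}\label{eq:atomic}
c_{ij}=x_is_iw_j+(1-x_i)\,w_is_j(1+x_j)\qquad(i<j).
\end{equation}
Hence inserting $i$ into $A$ changes $X$ by $s_iK_i-w_iT_i$, where
\[
K_i=\sum_{j>i}w_j+\sum_{j<i}w_j(1-x_j),\qquad T_i=\sum_{j>i}s_j(1+x_j).
\]

The Simple Schedule Strategy (\SSS) takes $A=\emptyset$, and \GS takes all requested files other than $n$. \FGS starts from \GS and deletes files with $w_iT_i<s_iK_i$ while there are any. This is the test of \citet{CV18}, with positions counted from zero. We also consider the \emph{Insertion Strategy} (\IS), which starts from $\emptyset$ and inserts files with $w_iT_i>s_iK_i$ while there are any. Both \FGS and \IS take $O(n^2)$ arithmetic operations.

\begin{definition}[Random tape]
Let $\mu$ be a distribution of types $(s,w)$ with $\E s<\infty$ and $0<\E w<\infty$. A random tape consists of $n$ independent samples from $\mu$, conditioned on $w_n>0$.
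\end{definition}

The condition $w_n>0$ is the convention of \citet{CV18}. It has a fixed positive probability, so it affects neither convergence in probability nor upper bounds on the order of nonnegative expectations.

From now on we rescale sizes and request counts so that $\E s=\E w=1$. This multiplies all costs by the same factor. The \emph{density} of a type is $\rho=w/s$, and the expected requested fraction of the tape is $\sigma_0=\E[s;\,w>0]$.

\begin{definition}[Light type]
A type in the support of $\mu$ is light if $0<\rho<1/(1+\sigma_0)$.
\end{definition}

In particular, every requested type of density below $1/2$ is light. To describe the limit of the optimal cost, put
\[
\varphi(\theta)=\theta-\E(w-\theta s)^+\qquad(\theta\ge0).
\]
This function is concave, has slope between $1$ and $2$, and satisfies $\varphi(0)=-1$. It thus has a unique zero $\theta_*\in[1/2,1]$. Define
\begin{equation}\label{eq:kappa}
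J(\theta)=\int_\theta^\infty\frac{dt}{\varphi(t)^2},\qquad
\Gamma(\theta)=\frac1\theta+\frac1{J(\theta)},\qquad
\kappa=\inf_{\theta>0}\Gamma(\theta)-\frac12,
\end{equation}
where $J(\theta)=\infty$ for $\theta\le\theta_*$. On $(\theta_*,\infty)$, the function $J$ decreases continuously from $\infty$ to $0$. The infimum of $\Gamma$ may be restricted to this interval.

\section{Theoretical results and algorithms}\label{sec:theory}

Except in Theorem~\ref{thm:limit}, we assume that $\mu$ has finite support. Implicit constants depend only on $\mu$. Most of the arguments are deterministic and use the following property.

\begin{definition}[Balanced tape]
For $\Delta\ge1$, a tape with types in the support of $\mu$ is $\Delta$-balanced if, for every interval $I$ and every type $\tau$, the number of files of type $\tau$ in $I$ differs from $\mu(\tau)|I|$ by at most $\Delta$.
\end{definition}

On such a tape, fixed functions $F,G$ of the type satisfy
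\begin{equation}\label{eq:balanced}
\sum_{i\in I}F_i=|I|\,\E F+O(\Delta),\qquad \sum_{i<j}F_iG_j=\frac{n^2}2\,\E F\,\E G+O(n\Delta).
\end{equation}
The second estimate follows from the first by summation by parts. For a random tape, the least admissible $\Delta$ satisfies $\E\Delta^2=O(n)$, by Doob's inequality applied to the centered prefix counts of each type.

\subsection{Structural results}

We first describe all locally optimal atomic schedules. Call a set $A$ \emph{stable} if
\[
K_i\le\rho_iT_i\quad\text{for }i\in A,\qquad K_i\ge\rho_iT_i\quad\text{for }i\notin A.
\]
An optimal atomic schedule is stable. A deletion can only increase each $K_i$ and decrease each $T_i$, and an insertion does the opposite. Hence the outputs of \FGS and \IS are stable as well.

We will compare stable sets with a one-parameter family. Let $A_0$ be the set of requested files. With $z_i=(n-i)/n$, define for $h>0$ and $z\ge0$
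\begin{gather*}
A_h=\{i:\ z_i>hJ(\rho_i)\},\qquad \psi(h)=\E\big[w\min\{1,hJ(\rho)\}\big],\\
\bar K_h(z)=h+\E\big[w\,(z-hJ(\rho))^+\big],\qquad
\bar T_h(z)=z+\E\big[s\,(z-hJ(\rho))^+\big].
\end{gather*}
The schedule $A_h$ leaves about a fraction $\psi(h)$ of the requests to Phase~2. Call $h>0$ \emph{consistent} if $\psi(h)=h$, or equivalently if $\bar K_h(1)=1$.

\begin{lemma}\label{lem:curve}
If $h>0$, $r>\theta_*$ and $z=hJ(r)$, then $\bar T_h(z)=h/\varphi(r)$ and $\bar K_h(z)=rh/\varphi(r)$.
\end{lemma}

\begin{proof}
Put $\sigma(\theta)=\E[s;\,\rho>\theta]$ and $g(\theta)=\E[w;\,\rho>\theta]$. Outside finitely many points, $\sigma=\varphi'-1$ and $g=\theta\varphi'-\varphi$. Moreover, $(J(r)-J(\rho))^+$ is the integral of $\varphi^{-2}$ over $\{\theta:r<\theta<\rho\}$. Since $\varphi(\theta)=\theta$ for large $\theta$,
\begin{align*}
\E\big[s(J(r)-J(\rho))^+\big]&=\int_r^\infty\frac{\varphi'-1}{\varphi^2}\,d\theta=\frac1{\varphi(r)}-J(r),\\
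\E\big[w(J(r)-J(\rho))^+\big]&=\int_r^\infty\frac{\theta\varphi'-\varphi}{\varphi^2}\,d\theta=\frac r{\varphi(r)}-1.
\end{align*}
Substitution in the definitions of $\bar T_h$ and $\bar K_h$ gives the result.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\kappa\le\frac12+\sigma_0$, and the following hold.
\begin{enumerate}
\item[(a)] If $h$ is consistent, then $2\int_0^1\bar K_h\,d\bar T_h-\frac12=\kappa$.
\item[(b)] If no $h$ is consistent, then $\kappa=\frac12+\sigma_0$.
\item[(c)] If $\mu$ has a light type, then exactly one $h$ is consistent, and $\kappa<\frac12+\sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\varphi(\theta)\le\theta(1+\sigma_0)-1$, with equality exactly when no requested type has density below $\theta$. Thus $\theta_*\ge1/(1+\sigma_0)$, strictly if there is a light type. As $\kappa\le\Gamma(\theta_*)-\frac12=1/\theta_*-\frac12$, both upper bounds on $\kappa$ follow.

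On $(\theta_*,\infty)$, let $D(\theta)=\theta/\varphi(\theta)-J(\theta)$. Then $D'=(1-g)/\varphi^2\ge0$ and $D(\infty)=1$. The derivative $\Gamma'=(\varphi J)^{-2}-\theta^{-2}$ has the sign of $D$, so every zero of $D$ minimizes $\Gamma$. By Lemma~\ref{lem:curve}, $h=1/J(\theta)$ is consistent exactly when $D(\theta)=0$. In that case $h=\varphi(\theta)/\theta$, and the substitution $z=hJ(r)$ gives
\[
2\int_0^1\bar K_h\,d\bar T_h=2h^2\int_\theta^\infty\frac{r\varphi'(r)}{\varphi(r)^3}\,dr
=\frac{h^2\theta}{\varphi(\theta)^2}+h^2J(\theta)=\Gamma(\theta).
\]
This proves (a).

If some requested type has $\rho\le\theta_*$, then $\psi(0+)>0$. Being concave and bounded, $\psi$ then has exactly one positive fixed point. This proves (c). In case (b) there can be no such type, so $\theta_*=1/(1+\sigma_0)$. Also $D$ has no zero, so $\Gamma$ increases on $(\theta_*,\infty)$ and $\kappa=1/\theta_*-\frac12$.
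\end{proof}

\begin{proposition}\label{prop:stable}
On a $\Delta$-balanced tape, every stable set differs in $O(\Delta)$ files from some $A_h$, where $h$ is zero or consistent. If $\mu$ has a light type, $h$ can be taken to be the unique consistent value.
\end{proposition}

\begin{proof}
Let $A$ be stable, and let $H=N-W(A)$. An unrequested file in $A$ has $K_i=0$, so it has no requested file to its left. There are $O(\Delta)$ such files. Consequently, if $H=O(\Delta)$, then $A$ differs from $A_0$ in $O(\Delta)$ files.

Suppose that $H>0$ and put $h=H/n$. For $r\ge\theta_*$, define
\[
\Lambda_r(z)=h-rz+\E\big[(w-rs)^+(z-hJ(\rho))^+\big].
\]
This function has slope at most $-\varphi(r)$, and it equals $\bar K_h(z)-r\bar T_h(z)$ for $z\le hJ(r)$.

We claim that, for each density $r>\theta_*$ in the support, $A$ and $A_h$ differ in $O(\Delta)$ files of density $r$. We use downward induction. Let $r$ be such a density or $\theta_*$ itself, and assume the claim for all densities above $r$. Since $K_i=H+\sum_{j>i}w_jx_j+O(1)$, estimate \eqref{eq:balanced} gives
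\[
K_i-rT_i=n\Lambda_r(z_i)-\sum_{j>i,\ \rho_j\le r}x_j(rs_j-w_j)+O(\Delta).
\]
The terms of the sum are nonnegative, and stability has two consequences.
\begin{enumerate}
\item[(i)] If $i$ is the leftmost file of $A$ with $\rho_i\le r$, the sum vanishes and $K_i\le rT_i$. Hence $n\Lambda_r(z_i)\le O(\Delta)$.
\item[(ii)] If $i\notin A$ and $\rho_i=r$, then $K_i\ge rT_i$. Hence $n\Lambda_r(z_i)\ge-O(\Delta)$.
\end{enumerate}
For $r>\theta_*$, Lemma~\ref{lem:curve} gives $\Lambda_r(hJ(r))=0$, and the slope of $\Lambda_r$ is at most $-\varphi(r)<0$. By (i), the files of density $r$ in $A$ have $z_i\ge hJ(r)-O(\Delta/n)$. By (ii), those outside $A$ have $z_i\le hJ(r)+O(\Delta/n)$. This proves the claim.

Now take $r=\theta_*$. We have $\Lambda_{\theta_*}(0)=h$. Every $z>0$ equals $hJ(t)$ for some $t>\theta_*$, and Lemma~\ref{lem:curve} gives
\[
\Lambda_{\theta_*}(z)=h\,\frac{t-\theta_*}{\varphi(t)}\ge\frac h2 .
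\]
If $A$ contains a file of density at most $\theta_*$, then (i) implies $H=O(\Delta)$.

Otherwise $A$ differs from $A_h$ in $O(\Delta)$ files. Counting the requests outside $A$ gives $|\psi(h)-h|=O(\Delta/n)$. The function $\psi(h)-h$ extends continuously to $[0,\infty)$, has finitely many linear pieces, is nonnegative at $0$, and tends to $-\infty$. Hence $h$ is within $O(\Delta/n)$ of a zero $h'$ of this function. If $h'=0$, then $H=O(\Delta)$. If $h'>0$, it is consistent, and $A_h$ differs from $A_{h'}$ in $O(\Delta)$ files. This proves the first assertion.

The second assertion is trivial unless $\Delta/n$ is below a small constant. In that case, a set within $O(\Delta)$ files of $A_0$ contains a light file $i\le n/2$. This file has $K_i\ge n-i-O(\Delta)$ and $T_i\le(1+\sigma_0)(n-i)+O(\Delta)$. Thus $K_i>\rho_iT_i$, and the set is not stable.
\end{proof}

\begin{corollary}\label{cor:atom}
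On a $\Delta$-balanced tape, $v(A_0)=(\frac12+\sigma_0)n^2+O(n\Delta)$, and $v(A_h)=\kappa n^2+O(n\Delta)$ for every consistent $h$. Moreover, $\ATOM=\kappa n^2+O(n\Delta)$.
\end{corollary}

\begin{proof}
The first estimate follows from \eqref{eq:cost}, \eqref{eq:atomic} and \eqref{eq:balanced}. Summing \eqref{eq:atomic} gives $X=\sum_is_i(1+x_i)K_i-\sum_{i<j}s_iw_j$. Every atomic schedule therefore satisfies
\[
v=2\sum_iK_i\,(T_{i-1}-T_i)-\frac{n^2}2+O(n\Delta).
\]
For $A_h$ with $h$ consistent, $K_i=n\bar K_h(z_i)+O(\Delta)$ and $T_i=n\bar T_h(z_i)+O(\Delta)$. The functions $\bar K_h$ and $\bar T_h$ are $2$-Lipschitz, so summation by parts shows that the sum is $n^2\int_0^1\bar K_h\,d\bar T_h+O(n\Delta)$. Lemma~\ref{lem:kappa}(a) gives the second estimate.

Changing one $x_i$ changes the cost by $O(n)$. By Proposition~\ref{prop:stable} and $\kappa\le\frac12+\sigma_0$, every stable set costs at least $\kappa n^2-O(n\Delta)$. The matching upper bound is given by $A_h$ if some $h$ is consistent, and by $A_0$ otherwise, by Lemma~\ref{lem:kappa}(b).
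\end{proof}

\subsection{A lower bound for arbitrary schedules}

We now divide the files of an arbitrary schedule into classes. Within a class, the pairs of files cost at least as much as in an atomic schedule. Pairs from different classes turn out to be no cheaper on average. The difference is measured by
\[
\gamma=\lambda+\tfrac12-\kappa,\qquad\text{where }\lambda=\E\min\{s,2w\}.
\]

\begin{lemma}\label{lem:gamma}
We have $\gamma\ge0$, and $\gamma>0$ if $\mu$ has a light type.
\end{lemma}

\begin{proof}
Let $\sigma=\E[s;\rho>\frac12]$ and $g=\E[w;\rho>\frac12]$, so that $\lambda=\sigma+2(1-g)$. By \eqref{eq:atomic} and \eqref{eq:balanced}, the atomic schedule $\{i:\rho_i>\frac12\}$ costs
\begin{equation}\label{eq:constant}
\Big(\tfrac12+\sigma+(1-g)(1+\sigma)\Big)n^2+O(n\Delta).
\end{equation}
Corollary~\ref{cor:atom}, applied to tapes with $\Delta=o(n)$, gives $\gamma\ge(1-g)(1-\sigma)\ge0$. If $g<1$, then also $\sigma<1$ and $\gamma>0$. If $g=1$, then $\lambda=\sigma_0$, and Lemma~\ref{lem:kappa}(c) gives $\gamma>0$ when there is a light type.
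\end{proof}

Fix a schedule $\B$ and an integer $1\le k\le n$. Cut the tape into $k$ \emph{segments} of at most $\lceil n/k\rceil$ consecutive files, ordered from right to left. For a file $i$ outside the last segment, let $B(i)$ be the first executed mini-batch that contains $i$ and has its leftmost file in a later segment. Phase~2 guarantees that there is one. The \emph{class} of a mini-batch $B$ is $U_B=\{i:B(i)=B\}$.

\begin{proposition}\label{prop:lower}
On a $\Delta$-balanced tape, every schedule satisfies
\[
v(\B)\ \ge\ \kappa n^2+\gamma\Big(n^2-\sum_{B\in\B}|U_B|^2\Big)-O\Big(\frac{n^2}k+kn\Delta\Big).
\]
\end{proposition}

\begin{proof}
The mini-batches that meet a segment and extend beyond it to the left all contain its last file, so they are nested. Each class therefore meets each segment in an interval. In particular, a class, regarded as a tape on its own, is $k\Delta$-balanced.

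Put $x_i=1$ if $i$ is first read by a mini-batch whose leftmost file is in the segment of $i$. Otherwise put $x_i=0$; then $i$ is first read by $B(i)$. Call a pair $i<j$ \emph{regular} if $j$ is not in the segment of $i$, the last segment, or the segment of the leftmost file of $B(i)$. Only $O(n^2/k)$ pairs are not regular.

Consider first a regular pair with $B(i)=B(j)$. If $x_i=1$, file $i$ is read before the head reaches $j$, so $t_{ji}\ge1$. If $x_i=0$, the mini-batch $B(i)$ traverses $j$ before $i$, and an earlier mini-batch also traverses $j$ when $x_j=1$. Thus $t_{ij}\ge1+x_j$. In both cases $c_{ij}$ is at least the right-hand side of \eqref{eq:atomic}. By Corollary~\ref{cor:atom}, the sum of that expression over all pairs in $U_B$ is at least
\[
\tfrac12\big(\kappa-\tfrac12\big)|U_B|^2-O(k\Delta|U_B|).
\]

Consider next a regular pair with $B(i)\ne B(j)$. If $x_i=1$, or if $j$ lies to the left of $B(i)$, then $i$ is read before the head reaches $j$, and $c_{ij}\ge s_iw_j$. Otherwise $j\in B(i)$, and the leftmost file of $B(i)$ is in a later segment than $j$. So $B(j)$ is executed before $B(i)$. Both traverse $j$ before $i$ is read, and $c_{ij}\ge2w_is_j$.

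For a fixed $i$ and a fixed segment, the same one of these two bounds applies to all such $j$, and these $j$ form at most two intervals. By \eqref{eq:balanced}, they contribute at least $\min\{s_i,2w_i\}$ each, up to a total error of $O(\Delta)$. These errors sum to $O(kn\Delta)$. Applying \eqref{eq:balanced} to the tape and to each class shows that the sum of $\min\{s_i,2w_i\}$ over all pairs $i<j$ not in a common class is
\[
\frac\lambda2\Big(n^2-\sum_B|U_B|^2\Big)+O(kn\Delta).
\]

The pairs that are not regular account for $O(n^2/k)$ in these sums, and their true costs are nonnegative. Hence
\[
2X\ge\big(\kappa-\tfrac12\big)\sum_B|U_B|^2+\lambda\Big(n^2-\sum_B|U_B|^2\Big)-O\Big(\frac{n^2}k+kn\Delta\Big).
\]
The result follows from $v=n^2/2+2X+O(n\Delta)$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\mu$ be any distribution of types with $\E s<\infty$ and $0<\E w<\infty$. On a random tape, both $\OPT/(mN)$ and $\ATOM/(mN)$ converge in probability, as $n\to\infty$, to the constant $\kappa$ in \eqref{eq:kappa}.
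\end{theorem}

\begin{proof}
Suppose first that the support is finite. Corollary~\ref{cor:atom}, Lemma~\ref{lem:gamma} and Proposition~\ref{prop:lower} with $k=\lceil\sqrt{n/\Delta}\,\rceil$ give
\[
\kappa n^2-O(n^{3/2}\Delta^{1/2})\le\OPT\le\ATOM\le\kappa n^2+O(n\Delta).
\]
Since $mN=n^2+O(n\Delta)$ and $\E\Delta^2=O(n)$, the theorem holds in this case.

In general, truncate the integer sizes and request counts at $M$, and mark the resulting quantities by the subscript $M$. By \eqref{eq:cost}, the cost of a fixed schedule is a combination of the products $w_is_j$ with nonnegative coefficients. For atomic schedules these coefficients are at most $4$. In the original units, therefore,
\[
\OPT_M\le\OPT\le\ATOM\le\ATOM_M+4(mN-m_MN_M).
\]
By the law of large numbers, $m_MN_M/(mN)$ converges to a constant that tends to $1$ as $M\to\infty$. It remains to show that $\kappa_M\to\kappa$.

The rescaled truncated types converge to $(s,w)$ in $L^1$. Given $0<\varepsilon<1/5$, for large $M$ we thus have $|\varphi_M(\theta)-\varphi(\theta)|\le\varepsilon(1+\theta)\le5\varepsilon\theta$ for all $\theta\ge1/4$. Put $a=1+5\varepsilon$. Since $\varphi$ has slope at least $1$, we get $\varphi_M(\theta)\le\varphi(a\theta)$ in this range. It follows that $J_M(\theta)\ge J(a\theta)/a$ and $\Gamma_M(\theta)\le a\Gamma(a\theta)$. The values $a\theta$ cover $[1/2,\infty)$, so $\inf\Gamma_M\le a\inf\Gamma$. The same argument applies with the two distributions exchanged, and hence $\kappa_M\to\kappa$.
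\end{proof}

\subsection{Algorithms and approximability}

The errors above are much larger than $n$. To compare \FGS with the optimum more precisely, we use the second term of Proposition~\ref{prop:lower}. When $\gamma>0$, it forces an optimal schedule to have one class containing almost all files.

\begin{theorem}\label{thm:gap}
Let $\mu$ have finite support and a light type. On a random tape,
\[
\E\big[v(\FGS)-\OPT\big]=O(n)\qquad\text{and}\qquad\E\big[v(\FGS)/\OPT\big]=1+O(1/n).
\]
If, in addition, two distinct densities in the support exceed $1$, then $\E[\ATOM-\OPT]=\Omega(n)$, and both orders are exact.
\end{theorem}

\begin{proof}
Fix a light type $(s^\circ,w^\circ)$, with density $\rho^\circ$ and probability $p$. Let $h$ be the unique consistent value, and let $A^*$ be an optimal atomic schedule. We first compare \FGS with $A^*$.

\begin{lemma}\label{lem:fgs}
On a $\Delta$-balanced tape, every stable set $A$ satisfies $v(A)\le\ATOM+O(\Delta^2)$.
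\end{lemma}

\begin{proof}
By Proposition~\ref{prop:stable}, $A$ and $A^*$ differ in $O(\Delta)$ files. Let $e_i=x_i^*-x_i$. Expanding \eqref{eq:atomic} at $A$ gives
\[
X(A^*)-X(A)=\sum_ie_i(s_iK_i-w_iT_i)-\sum_{i<j}e_ie_jw_is_j.
\]
Each term of the first sum is nonnegative by stability. The second sum has $O(\Delta^2)$ nonzero terms.
\end{proof}

Next we convert an optimal schedule into an atomic one. Put $\eta=(\frac32-\kappa)/7$, which is positive by Lemma~\ref{lem:kappa}(c). Let $L_d$ be the set of the $d$ leftmost files. Call an interval $I$ \emph{sparse} if it contains fewer than $p|I|/2$ files of the fixed light type. Define
\[
Y=\max_{0\le d\le n}\big[(1-2\eta)S(L_d)-(1-\eta)W(L_d)\big],\qquad Z=\sum_{I\text{ sparse}}|I|^2.
\]

\begin{lemma}\label{lem:convert}
On a $\Delta$-balanced tape, $\ATOM-\OPT=O(\Delta^2+nY+Z)$.
\end{lemma}

\begin{proof}
We choose a small constant $\varepsilon$, then a large constant $k\ge1/\varepsilon$, then a small constant $\delta\le1/k$. If $\Delta>\delta n$, the claim follows from $\ATOM=O(n^2)$. Assume that $\Delta\le\delta n$; in particular, $k\le n$.

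Let $\B$ be optimal. It costs at most $\kappa n^2+O(n\Delta)$. Since $\gamma>0$, Proposition~\ref{prop:lower} gives $\sum_B|U_B|^2\ge(1-\varepsilon)n^2$. Hence some $B^*\in\B$ has $|U_{B^*}|\ge(1-\varepsilon)n$. Its leftmost file is $n-d$ for some $d\le\varepsilon n$.

If $B$ is executed before $B^*$, then no file of $B$ outside the segment of its leftmost file belongs to $U_{B^*}$. Thus $|B|\le\varepsilon n+\lceil n/k\rceil\le3\varepsilon n$. Let $B_1,\dots,B_q$ be the maximal mini-batches among those executed before $B^*$. They are disjoint. Let $A$ be their union, and replace $\B$ by the atomic schedule $A$. The values $R_i$ change as follows.
\begin{itemize}
\item If $i\in B_t$, then $R_i$ increases by at most $S(B_t)$, because $\B$ executes all the $B_{t'}$ to the right of $B_t$ before it reads $i$.
\item If $i\notin A$ and $i\le n-d$, the old value is at least $S(A)+\sum_{i<j\le n-d}s_j$ and the new value is $S(A)+\sum_{j>i}s_j$. The increase is at most $S(L_d)$.
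\item If $i\in L_d$, the old value is at least $S(A)+S(B^*)$ and the new value is at most $S(A)+S(L_d)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:convert}
X(A)-X(\B)\le\sum_tS(B_t)W(B_t)+S(L_d)\big(N-W(A)\big)-S(B^*)W(L_d).
\end{equation}

The right-hand side is at most $O(\varepsilon n^2)$, so $v(A)\le\kappa n^2+O(\varepsilon n^2+n\Delta)$. On the other hand, \eqref{eq:atomic} gives $X(A)\ge\sum_{i<j}w_is_j-mW(A)$. If $W(A)\le3\eta n$, this would imply
\[
v(A)\ge\big(\tfrac32-6\eta\big)n^2-O(n\Delta)=(\kappa+\eta)n^2-O(n\Delta),
\]
which is impossible for small $\varepsilon$ and $\delta$. So $W(A)>3\eta n$, and $N-W(A)\le(1-2\eta)n$. Also $S(B^*)\ge(1-\eta)n$. The last two terms of \eqref{eq:convert} thus total at most $nY$.

It remains to pay for the first term. Delete the unrequested files from $A$, which does not increase $X$. Then delete the files of the fixed light type, from right to left. When such a file $i$ is deleted, no file of this type to its right is in the set. Hence
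\[
K_i\ge n-i+pw^\circ i-O(\Delta),\qquad T_i\le(1+\sigma_0)(n-i)+O(\Delta).
\]
The deletion lowers $X$ by
\[
s^\circ(K_i-\rho^\circ T_i)\ge s^\circ\big[(1-\rho^\circ(1+\sigma_0))(n-i)+pw^\circ i\big]-O(\Delta)\ge cn,
\]
where $c>0$ depends only on $\mu$ and $\delta$ is small.

If $B_t$ is not sparse, the deletions in $B_t$ save at least $cnp|B_t|/2$. For small $\varepsilon$, this exceeds $S(B_t)W(B_t)=O(\varepsilon n|B_t|)$. The sparse $B_t$ contribute $O(Z)$ to \eqref{eq:convert}. The final atomic schedule therefore has $X\le X(\B)+nY+O(Z)$.
\end{proof}

We now take expectations. The variable $Y$ is the maximum of a random walk with bounded steps of mean $-\eta$. Hoeffding's inequality gives $\E Y\le\sum_dO(d)e^{-\Omega(d)}=O(1)$. By the Chernoff bound, an interval of $\ell$ files is sparse with probability $O(e^{-p\ell/8})$, so $\E Z=O(n)$. Together with $\E\Delta^2=O(n)$, Lemmas~\ref{lem:fgs} and~\ref{lem:convert} give $\E[v(\FGS)-\OPT]=O(n)$.

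Outside an event of probability $O(1/n)$, we have $\OPT\ge\sum_{j\le i}s_jw_i\ge n^2/4$. On that event the ratio is at most $3$, by the guarantee of \citet{CV18}. This proves the bound on the expected ratio.

Finally, suppose that the support has densities $1<r<r'$. Write $h=1/J(\theta_0)$. By Lemma~\ref{lem:curve}, $\theta_0=\bar K_h(1)/\bar T_h(1)\le1$. Thus $b=1-hJ(r)>0$, and $A_h$ contains every file $i<bn$ of density $r$ or $r'$. The expected number of pairs $(2t-1,2t)$ with $2t<bn$, $\rho_{2t-1}=r$ and $\rho_{2t}=r'$ is $\Omega(n)$. By Proposition~\ref{prop:stable}, all but $O(\Delta)$ of them lie in $A^*$.

For each such pair in $A^*$, replace its two atomic mini-batches by $[2t-1,2t]$. This affects no other file and lowers $X$ by $s_{2t-1}s_{2t}(r'-r)$. Since $\E\Delta=O(\sqrt n)$, we obtain $\E[\ATOM-\OPT]=\Omega(n)$. As $\OPT=O(n^2)$ on every tape, the expected ratio is $1+\Omega(1/n)$.
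\end{proof}

The assumption of a light type cannot be dropped. The next theorem determines how large the loss can be without it.

\begin{theorem}\label{thm:stuck}
The following hold on random tapes as $n\to\infty$.
\begin{enumerate}
\item[(a)] For every finitely supported $\mu$ and every $\varepsilon>0$, $\Pr[v(\FGS)>(\frac32+\varepsilon)\OPT]\to0$.
\item[(b)] For every $\varepsilon>0$, there is a distribution with two file sizes and exactly one request per file such that $\liminf_n\Pr[v(\FGS)>(\frac32-\varepsilon)\OPT]>0$.
\item[(c)] For every finitely supported $\mu$, $v(\IS)/\OPT\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:gap}, we may assume that there is no light type. Then $\theta_*=1/(1+\sigma_0)$. For $\theta>\theta_*$ we have $\varphi(\theta)\ge\theta-\theta_*$, so $J(\theta)\le1/(\theta-\theta_*)$ and
\[
\Gamma(\theta)\ge\frac1\theta+\theta-\theta_*\ge2-\theta_*.
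\]
Thus $\kappa\ge\frac32-\theta_*$. By Corollary~\ref{cor:atom}, $v(\FGS)\le v(\GS)=(1/\theta_*-\frac12)n^2+O(n\Delta)$. The inequality $1/\theta_*-\frac12\le\frac32(\frac32-\theta_*)$ holds at $\theta_*=1/2$ and $\theta_*=1$, and hence between them by convexity. Theorem~\ref{thm:limit} completes the argument.

(b) Give each file one request and size $1$ or $M$, each with probability $1/2$. In the original units, the schedule of \GS has $K_i=n-i$ and $T_i=s_n+2\sum_{i<j<n}s_j$ for $i<n$. If $s_n=M$, then
\[
T_i-MK_i=\sum_{i<j<n}(2s_j-M).
\]
These are the partial sums of a random walk whose steps have mean $1$. Such a walk stays nonnegative forever with positive probability. So, with a probability bounded below in terms of $M$ alone, $T_i\ge MK_i\ge s_iK_i$ for all $i<n$. In that event \FGS deletes nothing and returns the schedule of \GS. Since $\sigma_0=1$, $v(\GS)/(mN)$ tends to $3/2$ in probability.

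Now let $A$ consist of the files of size $1$. They carry a fraction $g=1/2$ of the requests and a fraction $\sigma=1/(M+1)$ of the length. The computation in \eqref{eq:constant} shows that $v(A)/(mN)$ tends in probability to $1+\frac3{2(M+1)}$. The ratio of the two limits is $3(M+1)/(2M+5)$, which exceeds $\frac32-\varepsilon$ for large $M$.

(c) The output $A$ of \IS is contained in every stable set $A'$. Indeed, suppose that the current set is contained in $A'$ and $i$ is inserted. By monotonicity, $w_iT_i>s_iK_i$ also holds for $A'$, so $i\in A'$.

Apply Proposition~\ref{prop:stable} to $A$. If $h$ is consistent, Corollary~\ref{cor:atom} gives $v(A)=\ATOM+O(n\Delta)$. If $h=0$, then $A$ contains all but $O(\Delta)$ requested files. An optimal atomic schedule contains $A$ and, being stable, contains $O(\Delta)$ unrequested files. It thus differs from $A$ in $O(\Delta)$ files, and again $v(A)=\ATOM+O(n\Delta)$. The result follows from Theorem~\ref{thm:limit}.
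\end{proof}

\section{Comparison with computational experiments}\label{sec:bench}

The synthetic instances of \citet{CV18} have sizes uniform between $1$ and $20$. The number of requests of a file is about the time horizon divided by a mean inter-arrival time, which is uniform between $1/50$ and $1/5$ of the horizon. Ignoring rounding and the requests lost at the end of the horizon, we obtain the following model. The size $s$ is uniform on $\{1,\dots,20\}$, and independently
\[
\Pr[w=j]=\frac{50}{9j(j+1)}\qquad(5\le j\le49).
\]
Before rescaling, $\E s=10.5$ and $\E w\approx12.31$. The type $(20,5)$ has density about $0.21$ and is light. The types $(1,49)$ and $(2,49)$ have distinct densities above $1$. Both parts of Theorem~\ref{thm:gap} therefore apply, and the expected relative improvement of an optimal schedule over \FGS is $\Theta(1/n)$. This is consistent with the negligible gains reported for the non-atomic heuristic \NFGS.

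Since every file is requested, the normalized costs of \SSS and \GS both tend to $3/2$. This agrees with the statistical tie between them in the experiments. A coarse quadrature in \eqref{eq:kappa}, on which none of our proofs depends, gives
\[
\begin{array}{c|ccc}
\theta&0.8&0.9&1.0\\\hline
\varphi(\theta)&0.376&0.511&0.642\\
J(\theta)&2.19&1.67&1.37
\end{array}
\]
and places the minimum of $\Gamma$ near $\theta=0.83$, with $\kappa\approx1.205$. The predicted saving of \FGS over \GS is thus about $19.7\%$. The reported average is $19.6\%$.

\section{Conclusion}\label{sec:conclusion}

We determined the limit of the optimal cost of \LTSP on tapes with independent, identically distributed files of finite positive means. For finitely supported distributions with a light type, \FGS leaves an expected relative improvement of only $O(1/n)$, and this order is exact in the model of its original benchmark. For other finitely supported distributions it can lose a factor arbitrarily close to $3/2$ with non-vanishing probability. The Insertion Strategy avoids this loss.

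Two questions remain open. Our analysis of \FGS uses finite support, and we do not know its rate of convergence for heavy-tailed sizes. The lower bound uses the fact that all parts of the tape have the same distribution. It would be useful to know which position-dependent distributions make long mini-batches necessary.

\end{document}
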